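# When does a conditional quantile frontier have the shape of the production frontier?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The α-frontier, estimated empirically by Aragon et al. (2005) and by kernel smoothing by Martins-Filho and Yao (2008), is used as a robust substitute for the production frontier. We ask when it has the isoquants of the production frontier, and when it is proportional to it. We work in a smooth multiplicative model in which efficiency is independent of the inputs and the inputs have a positive density on a box. If either property holds along one sequence of orders tending to one, it holds at every order, and this is equivalent to a differential identity in the technology and the input distribution. We solve the identity for independent inputs, for additively separable technologies, and for all two-input technologies. With independent inputs, the isoquants must be Cobb–Douglas in the input ranks. A CES technology with elasticity of substitution below one has proportional α-frontiers for just one family of input distributions, which have Clayton copulas. With two inputs, the homogeneous technologies for which some input distribution gives proportionality are the Cobb–Douglas functions and a family of Gini means.

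*JEL classification:* C14; D24

*Keywords:* Conditional quantile; Nonparametric frontier; Production function; Isoquants

## 1. Introduction

Efficiency analysis in the tradition of Farrell (1957) compares a firm with the largest output that its inputs could deliver. If $X\in\Re_+^d$ denotes inputs, $Y$ output and $g$ the production frontier, the firm's efficiency is $R=Y/g(X)$. Estimators of $g$ that envelop the data react strongly to outliers, and this led Cazals et al. (2002) and Aragon et al. (2005) to introduce partial frontiers. The latter authors defined the α-frontier

$$q_\alpha(x)=\inf\{y:F(y/x)\ge\alpha\},\qquad F(y/x)=P(Y\le y\mid X\le x),\tag{1}$$

where $X\le x$ is read componentwise. Their estimator converges at the rate $\sqrt n$ for any number of inputs. Martins-Filho and Yao (2008) kept that rate and reduced the variance by smoothing over outputs. They described $q_\alpha$ as a way of measuring efficiency without relying on $g$.

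These results tell us how well $q_\alpha$ can be estimated, but applications also use its shape. Firms are ranked against it, parametric technologies are fitted to it (Daouia et al., 2008), and convexity is tested with it (Zhao et al., 2026). Since $q_\alpha$ lies below $g$, the most one can hope for is that the two have the same isoquants or, better, that they are proportional. Proportionality does occur, for instance when $g(x)=\sqrt x$ and the input is uniform on an interval starting at zero, a design used by Aragon et al. Agreement is not automatic, however. Dai et al. (2022) show by simulation that partial frontiers can be far from the quantiles of $Y$ given $X=x$. To our knowledge, the models in which the shapes agree have not been characterized.

We give such a characterization for the model $Y=g(X)R$ with $R$ independent of $X$, which is the model simulated by Martins-Filho and Yao. We assume a smooth increasing $g$ and a smooth positive input density on a box. We first show that agreement along a sequence $\alpha_k\to1$ implies agreement at all orders, and is equivalent to a differential identity. The distribution of $R$ plays no role, and kernel smoothing neither creates nor destroys agreement of isoquants. We then solve the identity in three settings: independent inputs, additively separable technologies, and arbitrary technologies with two inputs.

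Some related ideas come from other fields. The first result is an analogue of the theorem of Schütt and Werner (1994), that a convex body homothetic to a sequence of its floating bodies converging to it is an ellipsoid. The invariance of Clayton copulas under truncation is known (Oakes, 2005; Hofert, 2020) and lies behind the sufficiency part of our CES result. The random walk used for independent inputs is that of the chain records of Gnedin (2007). Ratios of additive functions were studied as means by Bajraktarević (1958). Aczél and Daróczy (1963) showed that the homogeneous ones are essentially the means of Gini (1938), and our Theorem 6 parallels their result.

Section 2 sets out the model and assumptions. Section 3 contains the theorems, Section 4 gives two exact numerical illustrations, and Section 5 concludes. All proofs are in Appendix A.

## 2. Stochastic model

### 2.1. α-frontiers and their shape

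From now on $F$ and $f$ denote the distribution function and density of $X$, and $F_j$ the distribution function of $X_j$. We write $\partial_j=\partial/\partial x_j$ and $D=\partial_1\cdots\partial_d$. Smooth means infinitely differentiable.

Let $Z$ have density $K$ and be independent of $(X,Y)$. For $h\ge0$, let $q_{\alpha,h}(x)$ be the α-quantile of $Y+hZ$ given $X\le x$, so that $q_{\alpha,0}=q_\alpha$. This is the population version of the estimator of Martins-Filho and Yao with kernel $K$ and bandwidth $h$, apart from their truncation of the kernel integral at zero output.

We say that $q_{\alpha,h}$ *preserves isoquants* if $g(x)=g(x')$ implies $q_{\alpha,h}(x)=q_{\alpha,h}(x')$. We say that $q_\alpha$ is *proportional* if $q_\alpha/g$ is constant. The first property is what is needed to read marginal rates of substitution from an α-frontier. The second is what is needed to read output elasticities and relative efficiencies.

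### 2.2. Assumptions

**Assumption A1.** $X$ takes values in the bounded open box $\mathcal X=\prod_{j=1}^d(\underline x_j,\bar x_j)\subset\Re_+^d$. On $\mathcal X$, $F$ is smooth and $f=DF>0$.

**Assumption A2.** $g:\mathcal X\to(0,\infty)$ is smooth and $\partial_jg>0$ for every $j$.

Neither assumption restricts the behavior of $f$ or $g$ at the boundary of the box.

**Assumption A3.** $Y=g(X)R$, where $R\in(0,1]$ is independent of $X$ and $P(R>r)>0$ for all $r<1$.

The last condition says that $g$ is the frontier. Under A3 every quantile of $Y$ given $X=x$ is proportional to $g$, so any distortion comes from conditioning on $X\le x$.

**Assumption A4.** $K$ is a probability density with support $[-B_K,B_K]$.

The Epanechnikov and biweight kernels satisfy A4.

## 3. Characterization of agreement

### 3.1. A general criterion

Define functions $\beta_1,\dots,\beta_d$ on $\mathcal X$ by the following identity in $s$:

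$$D(Fg^s)=fg^s\,P(x,s),\qquad P(x,s)=1+\beta_1(x)s+\dots+\beta_d(x)s^d.\tag{2}$$

They are obtained from $F$ and $g$ by differentiation. For example, $\beta_d=(F/f)\prod_j\partial_j\log g>0$.

**Theorem 1.** *Assume A1–A4.*

*(I) The following are equivalent.*

- *(a) For some $h\ge0$ and some sequence $\alpha_k\to1$ in $(0,1)$, every $q_{\alpha_k,h}$ preserves isoquants.*
- *(b) $q_{\alpha,h}$ preserves isoquants for all $\alpha\in(0,1)$ and all $h\ge0$.*
- *(c) The law of $g(X)$ given $X\le x$ depends on $x$ only through $g(x)$.*
- *(d) Each $\beta_k$ is a function of $g$.*

*(II) The following are equivalent.*

- *(a) For some sequence $\alpha_k\to1$ in $(0,1)$, every $q_{\alpha_k}$ is proportional.*
- *(b) $q_\alpha$ is proportional for all $\alpha\in(0,1)$.*
- *(c) The law of $g(X)/g(x)$ given $X\le x$ does not depend on $x$.*
- *(d) Each $\beta_k$ is constant.*

*In case (II), writing $P(s)=P(x,s)$, we have $E[(g(X)/g(x))^s\mid X\le x]=1/P(s)$ for $s\ge0$.*

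Conditions (c) and (d) involve only $F$ and $g$. We call the pair $(F,g)$ *ordinally neutral* if (I) holds and *cardinally neutral* if (II) holds. The second property implies the first.

The theorem has two practical consequences. First, if the pair is not ordinally neutral, then for each $h$ there is an $\alpha_0<1$ such that *every* order in $(\alpha_0,1)$ distorts the isoquants. The analogous statement holds for proportionality. These are the orders used in applications. Second, cardinal neutrality holds exactly when $F(y/x)$ is a function of $y/g(x)$. It is therefore the condition under which a firm's α-score $F(Y/X)$ is determined by its Farrell efficiency.

The next result excludes many models at once.

**Theorem 2.** *Assume A1 and A2.*

*(a) If $d\ge2$ and $(F,g)$ is ordinally neutral, then $g(x)\to\inf_{\mathcal X}g$ as any one coordinate $x_j$ decreases to $\underline x_j$, the others being fixed.*

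*(b) If $(F,g)$ is cardinally neutral, then $\inf_{\mathcal X}g=0$.*

Thus every input must be essential at the lower end of its range. If $d\ge2$ and $g$ is continuous and strictly increasing on the closed box, no input distribution satisfying A1 is ordinally neutral. This covers a Cobb–Douglas technology with inputs in $(1,2)^d$.

### 3.2. Independent inputs

**Theorem 3.** *Assume A1 and A2, and let $X_1,\dots,X_d$ be independent. Then $(F,g)$ is ordinally neutral if and only if*

$$g(x)=\Gamma\Big(\prod_{j=1}^dF_j(x_j)^{\theta_j}\Big)$$

*for an increasing function $\Gamma$ and constants $\theta_j>0$. It is cardinally neutral if and only if $g(x)=c\prod_jF_j(x_j)^{\theta_j}$ with $c>0$ and $\theta_j>0$.*

With one input, proportionality therefore requires $g=cF^\theta$. With independent inputs that are uniform on intervals starting at zero, it requires a Cobb–Douglas technology.

### 3.3. Dependent inputs

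Dependence among the inputs makes other technologies possible. We begin with additively separable technologies in any dimension.

**Theorem 4.** *Assume A1 and A2 with $d\ge2$. Let $g=\Gamma(z)$ with $z=\sum_j\xi_j(x_j)$, where $\Gamma$ and the $\xi_j$ are smooth with positive derivatives. Then $(F,g)$ is ordinally neutral if and only if*

$$F(x)=\Psi(z)\sum_\pi w_\pi\exp\Big\{\sum_{j=1}^d\lambda_{\pi(j)}\xi_j(x_j)\Big\}\tag{3}$$

*for a smooth $\Psi>0$, real numbers $\lambda_1,\dots,\lambda_d$, and weights $w_\pi\ge0$ indexed by the permutations of $\{1,\dots,d\}$. Moreover, for $c,\nu,\theta_j>0$:*

*(a) If $g=c\prod_jx_j^{\theta_j}$, the pair is cardinally neutral if and only if $F=\sum_\pi w_\pi\prod_jx_j^{\theta_j\lambda_{\pi(j)}}$ with all $\lambda_k>0$ and $w_\pi\ge0$.*

*(b) Let $g=(\sum_j\theta_jx_j^{-\rho})^{-\nu/\rho}$. If $\rho<0$, the pair is never ordinally neutral. If $\rho>0$, it is cardinally neutral if and only if $F$ is a constant multiple of a positive power of $g$.*

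In the last case $F^{-\delta}-1=\sum_j(F_j^{-\delta}-1)$ for some $\delta>0$, so the inputs have a Clayton copula. The permutations in (3) come from a system of symmetric differential equations of the kind studied by Steinberg (1964).

With two inputs, no restriction on the technology is needed. Call a function *additive* if it is a sum of smooth functions of one input each.

**Theorem 5.** *Assume A1 and A2 with $d=2$.*

*(a) $(F,g)$ is ordinally neutral if and only if there are additive functions $A$ and $C>0$, and smooth functions $\Psi$ and $\Gamma$ with $\Gamma'>0$, such that*

$$g=\Gamma(A/C),\qquad F=C\,\Psi(A/C).$$

*(b) $(F,g)$ is cardinally neutral if and only if either $Fg^{-\lambda}$ and $Fg^{-\mu}$ are additive for some $0<\lambda<\mu$, or $Fg^{-\lambda}$ and $Fg^{-\lambda}\log g$ are additive for some $\lambda>0$.*

For homogeneous technologies this yields a parametric list. Consider the Gini-type technologies

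$$g(x)=\left(\frac{\sum_ja_jx_j^{p}}{\sum_jc_jx_j^{-r}}\right)^{\nu/(p+r)},\tag{4}$$

where $p\ge0$, $r>0$, $c_j>0$, and the $a_j\ge0$ are not all zero. The case $p=0$ is CES.

**Theorem 6.** *Let $\mathcal X=\prod_j(0,\bar x_j)$, and let $g$ satisfy A2 and be homogeneous of degree $\nu>0$.*

*(a) If $g$ is Cobb–Douglas or of the form (4), then $(F,g)$ is cardinally neutral for some $F$ satisfying A1.*

*(b) If $d=2$, no other $g$ has this property.*

Since Theorem 6(b) ranges over all input distributions satisfying A1, it also shows that no smooth positive reweighting of firms by their inputs can make the α-frontiers of another homogeneous two-input technology proportional.

## 4. Numerical illustration

In the first design of Martins-Filho and Yao (2008), $g(x)=\sqrt x$, $X$ is uniform on $(4,25)$, and $P(R\le r)=r^3$. By Theorem 2(b), this design is not cardinally neutral. Integration gives

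$$F(y/x)=\frac{3y^2-4-2y^3/\sqrt x}{x-4},\qquad 2\le y\le\sqrt x .$$

As $x\downarrow4$, the ratio $q_\alpha/g$ tends to $\alpha^{1/3}$. Table 1 compares the two ends of the input range.

*Table 1. The ratio $q_\alpha(x)/g(x)$*

| | $\alpha=0.5$ | $\alpha=0.75$ | $\alpha=0.99$ |
|---|---|---|---|
| $x\downarrow4$ | 0.794 | 0.909 | 0.997 |
| $x\uparrow25$ | 0.554 | 0.705 | 0.946 |

A firm with the mean efficiency $R=0.75$ has an α-score of 0.42 at the lower end and 0.81 at the upper end. If $X$ is instead uniform on $(0,25)$, Theorem 3 applies, and the score is $3R^2-2R^3$ at every input level.

For an example with two inputs, let $g(x)=x_1+x_2$, let $X$ be uniform on $(0,1)^2$, and let $R=1$. Then

$$q_\alpha(x)=x_1+x_2-\sqrt{2(1-\alpha)x_1x_2}$$

whenever the square root is at most $\min(x_1,x_2)$. The true marginal rate of substitution is 1. At $x=(0.2,0.8)$, the α-frontier gives 0.74 for $\alpha=0.95$ and 0.89 for $\alpha=0.99$. These are population values, so at a fixed α the discrepancy does not diminish with the sample size.

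## 5. Summary

In the smooth multiplicative model with independent efficiency, α-frontiers either have the shape of the production frontier at every order or fail to have it at every order close to one. Identity (2) decides between the two cases. We solved it for independent inputs, for additively separable technologies and for two inputs.

Two problems remain open. For three or more dependent inputs and a nonseparable technology, we have the criterion and the examples (4), but no complete list. Also, our results concern exact agreement. They do not quantify $\alpha_0$, and they do not rule out agreement at particular orders away from one.

## Appendix A. Proofs

Let $\phi=\log g$, and let $I=\phi(\mathcal X)$, an open interval. Since $\nabla\phi\ne0$, a smooth function that is constant on the level sets of $\phi$ is a smooth function of $\phi$. By the product and chain rules, (2) is equivalent to

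$$D[Fu(\phi)]=f\sum_{k=0}^d\beta_k\,u^{(k)}(\phi)\quad\text{for all smooth }u,\qquad\beta_0=1.\tag{A.1}$$

Hence condition (I)(d) says that, with $z=\phi$, there is a linear ordinary differential operator $L$ of order $d$, with smooth coefficients and positive leading coefficient, such that

$$D[Fu(z)]=DF\cdot(Lu)(z)\quad\text{for all smooth }u.\tag{A.2}$$

The existence of $L$ is unaffected if we transform $z$, or any single input, by a smooth map with positive derivative. The first change rewrites $L$ in a new variable. The second multiplies both sides by the same Jacobian. Condition (II)(d) says that $L$ has constant coefficients when $z=\phi$.

Define $v(x,\sigma)=P(\phi(x)-\phi(X)<\sigma\mid X\le x)$, which is zero for $\sigma\le0$. The leading term in the following lemma is familiar from Park et al. (2000). We need the whole expansion.

**Lemma 1.** *Near each point $(x^0,0)$ there is a smooth function $W$, with $W(x,0)>0$, such that $v(x,\sigma)=\sigma^dW(x,\sigma)$ for $\sigma\ge0$.*

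**Proof.** Write points below $x$ as $x-r\omega$, with $r\ge0$ and $\omega$ in the unit simplex $\Sigma$. The function $\phi(x)-\phi(x-r\omega)$ is strictly increasing in $r$, with derivative $\omega'\nabla\phi(x)>0$ at $r=0$. By the implicit function theorem and compactness of $\Sigma$, for small $\sigma$ it equals $\sigma$ at $r=\sigma\varrho(x,\omega,\sigma)$, where $\varrho$ is smooth and positive. Therefore

$$F(x)v(x,\sigma)=\sigma^d\int_\Sigma\int_0^1f(x-t\sigma\varrho\omega)\,\varrho^d\,t^{d-1}\,dt\,d\omega .\qquad\square$$

Let $v_m(x)$, $m\ge d$, be the coefficient of $\sigma^m$ in the Taylor series of $\sigma^dW(x,\sigma)$ at $\sigma=0$. Each $v_m$ is smooth, and $v_d>0$.

**Lemma 2.** *Let $\alpha_k\to1$ in $(0,1)$. Suppose that either (i) $g(x)=g(x')$ and $q_{\alpha_k,h}(x)=q_{\alpha_k,h}(x')$ for all $k$, or (ii) $q_{\alpha_k}(x)/g(x)=q_{\alpha_k}(x')/g(x')$ for all $k$. Then $v_m(x)=v_m(x')$ for all $m$.*

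**Proof.** Otherwise $v(x,\cdot)-v(x',\cdot)$ has a strict constant sign on some interval $(0,\sigma_0)$.

In case (i), let $y^*=g(x)+hB_K$. For $hB_K<y<y^*$,

$$P(Y+hZ>y\mid X\le x)=E\,v(x,S_y),\qquad S_y=\log\frac{g(x)R}{y-hZ}.$$

The same formula holds at $x'$, with the same $S_y$. By A3 and A4, $P(S_y>0)>0$. If $y$ is close to $y^*$, then $S_y<\sigma_0$ almost surely. So the two conditional probabilities differ for all $y<y^*$ close to $y^*$.

Both conditional laws are continuous and have upper endpoint $y^*$. Hence $y_k=q_{\alpha_k,h}(x)$ tends to $y^*$ from below, and at $y_k$ both probabilities equal $1-\alpha_k$. This is a contradiction.

Case (ii) is the same, using $P(Y>yg(x)\mid X\le x)=E\,v(x,\log(R/y))$ for $0<y<1$. □

**Lemma 3.** *Let $U$ and $w$ be smooth on $\mathcal X$ and bounded on each set $\{x'\in\mathcal X:x'\le x\}$. If $D(FU)=wf$, then $U(x)=E[w(X)\mid X\le x]$.*

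**Proof.** The integral of $wf$ over a box $[x',x]$ is the alternating sum of $FU$ over its vertices. At every vertex other than $x$, we have $F\le\max_jF_j(x'_j)$. This bound tends to zero as $x'\downarrow\underline x$. □

The next lemma is a several-variable form of an identity of Bol (1949).

**Lemma 4.** *If $A$ and $C>0$ are additive and $\zeta=A/C$, then for all smooth $u$,*

$$D[C^{d-1}u(\zeta)]=C^{d-1}u^{(d)}(\zeta)\prod_j\partial_j\zeta .$$

**Proof.** The left side has the form $\sum_{k\le d}B_k(x)u^{(k)}(\zeta)$, with $B_d=C^{d-1}\prod_j\partial_j\zeta$. For $m<d$, the function $C^{d-1}\zeta^m=A^mC^{d-1-m}$ is a sum of terms that each omit an input, so $D$ annihilates it. Taking $m=0,\dots,d-1$ in turn gives $B_0=\dots=B_{d-1}=0$. □

**Proof of Theorem 1.** In both parts, (c) implies (b) by independence, and (b) implies (a).

*(a) implies (d).* In part (I), Lemma 2 gives $v_m=\tilde v_m(\phi)$ with $\tilde v_m$ smooth. Put

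$$u_\tau(z)=\sum_{m=d}^{2d}\tilde v_m(z)(z-\tau)^m .$$

Fix $\tau$, and consider $x$ for which $\sigma=\phi(x)-\tau$ is small and positive. By Lemma 1 and Taylor's theorem,

$$P(X\le x,\ \phi(X)>\tau)=F(x)u_\tau(\phi(x))+\sigma^{2d+1}W_1(x,\sigma),$$

with $W_1$ smooth up to $\sigma=0$. The increment of the left side over a small box in $\{\phi>\tau\}$ is the probability of that box, so its mixed derivative is $f(x)$. Applying $D$ and (A.1), we obtain for each $x$

$$1=\sum_{k=0}^d\beta_k(x)\,u_\tau^{(k)}(\phi(x))+O(\sigma^{d+1})\quad\text{as }\tau\uparrow\phi(x).\tag{A.3}$$

Let $\phi(x)=\phi(x')=z$. Subtracting the two versions of (A.3),

$$\sum_{k=1}^d\{\beta_k(x)-\beta_k(x')\}\,u_\tau^{(k)}(z)=O(\sigma^{d+1}).$$

Now $u_\tau^{(k)}(z)\sim\tilde v_d(z)\,d!\,\sigma^{d-k}/(d-k)!$ and $\tilde v_d(z)>0$. If some difference were nonzero, the term with the largest such $k$ would dominate and contradict this bound. So $\beta_k(x)=\beta_k(x')$ for all $k$.

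In part (II) the $\tilde v_m$ are constants, so $u_\tau^{(k)}(\phi(x))$ depends only on $\sigma$. The same subtraction, with a common $\sigma$, then applies to any two points.

*(d) implies (c).* In part (I), let $w$ be smooth with compact support in $I$. Let $u$ be the solution of $Lu=w$ that vanishes below that support. By (A.2) and Lemma 3,

$$E[w(\phi(X))\mid X\le x]=u(\phi(x)).\tag{A.4}$$

Such functions $w$ determine the law of $\phi(X)$, which proves (c).

In part (II), Lemma 3 with $U=g^s$ and $s\ge0$ gives $g(x)^s=P(s)E[g(X)^s\mid X\le x]$. This is the stated formula, and these moments determine the law of $g(X)/g(x)$. □

**Proof of Theorem 2.** (a) Take $j=1$, and suppose that for some $x^0$,

$$z^*=\lim_{x_1\downarrow\underline x_1}\phi(x_1,x_2^0,\dots,x_d^0)>\inf I .$$

Let $u_0$ solve $Lu_0=0$, with derivatives of orders $0,\dots,d-2$ equal to zero at $\phi(x^0)$ and derivative of order $d-1$ equal to one there. Choose a compact interval $J\subset(\inf I,z^*)$ and a smooth function $\chi$ equal to zero below $J$ and to one above $J$. Put $u=\chi u_0$ and $w=Lu$. Then $w$ is supported in $J$, and by (A.4),

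$$\Phi(x):=F(x)u(\phi(x))=\int_{x'\le x}w(\phi(x'))f(x')\,dx'.$$

On any slab $(\underline x_1,x_1^0]\times\prod_{j\ge2}(x_j^0,x_j]$ we have $\phi\ge z^*$, so $w(\phi)=0$. Hence the increment of $\Phi(x_1^0,\cdot)$ over $\prod_{j\ge2}(x_j^0,x_j]$ is zero, and $\partial_2\cdots\partial_d\Phi(x^0)=0$. But by the choice of $u_0$, this derivative equals $F(x^0)\prod_{j\ge2}\partial_j\phi(x^0)>0$, a contradiction.

(b) Suppose $\inf g>0$. The lower bound $\inf g/g(x)$ for $g(X)/g(x)$ can be made arbitrarily close to one. The common law in (II)(c) must then be concentrated at one. This is impossible, since $g(X)<g(x)$ almost surely given $X\le x$. □

**Proof of Theorem 3.** Use the coordinates $t_j=\log F_j(x_j)\in(-\infty,0)$, and write $\phi(x)=\varphi(t)$. Given $X\le x$, the transformed input vector has the law of $t-E$, where $E$ has independent standard exponential coordinates. Sufficiency in both statements follows, because $\theta'(t-E)=\theta't-\theta'E$.

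For necessity, assume (I)(c). Then the operator $w\mapsto E\,w(t-E)$ maps bounded Borel functions of $\varphi$ to functions of $\varphi$. The latter are again Borel, as one sees by restricting to the diagonal, on which $\varphi$ is continuous, strictly increasing and onto $I$. Let $S^n$ be the sum of $n$ independent copies of $E$. By induction,

$$u_n(t)=P\{\varphi(t-S^n)>z_n\}$$

is constant on the level sets of $\varphi$, for any number $z_n$. Fix $t^0$. Since $\varphi(t^0-S^n)$ has a continuous law, we may choose $z_n$ so that $u_n(t^0)=1/2$. We show that a rescaling of $u_n$ converges to a nonconstant linear function.

*Upper bounds.* Let $\gamma_n$ and $G_n$ be the Gamma$(n,1)$ density and distribution function. By Stirling's formula, $\max\gamma_n$ is of exact order $n^{-1/2}$. By unimodality, $\|\gamma_n'\|_1=2\max\gamma_n$. Writing $\gamma_n=\gamma_m*\gamma_{n-m}$ with $m=\lfloor n/2\rfloor$ gives $\|\gamma_n''\|_1=O(n^{-1})$. As $u_n$ is the convolution of an indicator with $\prod_j\gamma_n(t_j)$, we have, uniformly in $t$,

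$$|\partial_ju_n|=O(n^{-1/2}),\qquad|\partial_i\partial_ju_n|=O(n^{-1}).\tag{A.5}$$

*Lower bound.* The function $\gamma_n\circ G_n^{-1}$ is nonnegative and concave on $(0,1)$, because its derivative $(\log\gamma_n)'\circ G_n^{-1}$ is decreasing. It is therefore at least $p(1-p)\max\gamma_n$ at each $p\in(0,1)$. Hence, for a constant $M$,

$$G_n(1-G_n)\le M\sqrt n\,\gamma_n .$$

Condition on all coordinates of $S^n$ except the $j$th. Since $\varphi$ is increasing, there is a threshold $T_j$, possibly infinite, such that for small $\varepsilon$ the event defining $u_n(t^0+\varepsilon e_j)$ is $\{S_j^n<T_j+\varepsilon\}$. Here $e_j$ is the $j$th unit vector. Thus $\partial_ju_n(t^0)=E\gamma_n(T_j)$.

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance of a function of independent variables by the sum of its expected conditional variances given all variables but one. Applied to the indicator of the event defining $u_n(t^0)$, it gives

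$$\tfrac14\le\sum_jE[G_n(T_j)(1-G_n(T_j))]\le M\sqrt n\sum_j\partial_ju_n(t^0).$$

*Passage to the limit.* By these bounds, a subsequence of $\sqrt n\,\nabla u_n(t^0)$ converges to a nonzero vector $\theta\ge0$. If $\varphi(t)=\varphi(\tilde t)$, then by (A.5),

$$0=\sqrt n\,\{u_n(t)-u_n(\tilde t)\}=\sqrt n\,\nabla u_n(t^0)'(t-\tilde t)+O(n^{-1/2}).$$

So $\theta't=\theta'\tilde t$, and $\theta't=\chi(\varphi(t))$ for a smooth $\chi$. From $\theta_j=\chi'(\varphi)\,\partial_j\varphi$ we get $\chi'>0$ and $\theta_j>0$ for every $j$. This proves the ordinal statement.

Finally,

$$\beta_d=\prod_j\frac{\partial\varphi}{\partial t_j}=\chi'(\varphi)^{-d}\prod_j\theta_j .$$

Cardinal neutrality therefore makes $\chi$ affine, which proves the second statement. □

**Proof of Theorem 4.** Use the coordinates $t_j=\xi_j(x_j)$, so that $z=\sum_jt_j$, and take all derivatives in $t$. Let $\mathsf e_k$ be the $k$th elementary symmetric polynomial. For any smooth $H$,

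$$D[Hu(z)]=\sum_{k=0}^d\mathsf e_k(\partial)H\cdot u^{(d-k)}(z).\tag{A.6}$$

*Sufficiency.* Let $H$ be the sum in (3), and let $Q(s)=\prod_k(s+\lambda_k)$. Then $\mathsf e_k(\partial)H=\mathsf e_k(\lambda)H$. So (A.2) holds with

$$Lu=\frac{Q(d/dz)(\Psi u)}{Q(d/dz)\Psi},\tag{A.7}$$

where the denominator is positive because $f>0$.

*Necessity.* By Theorem 2(a), each $\xi_j$ tends to $-\infty$ at $\underline x_j$. Otherwise the limit of $z$ would be finite and would vary with the other inputs. Hence every line parallel to $(1,\dots,1)$ meets the range of $t$ in a nonempty interval.

Comparing (A.2) with (A.6) shows that each $\mathsf e_k(\partial)F/F$ is a function of $z$. Choose $\Psi>0$ with $d\,\Psi'/\Psi=\mathsf e_1(\partial)F/F$, and put $H=F/\Psi(z)$. Then $\mathsf e_1(\partial)H=0$. Applying (A.2) to $u/\Psi$ and using (A.6) again gives

$$\mathsf e_k(\partial)H=\kappa_k(z)H,\qquad k=1,\dots,d,$$

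for some functions $\kappa_k$, with $\kappa_1=0$. Applying $\mathsf e_1(\partial)$ to these equations shows that the $\kappa_k$ are constants. Since $H$ is constant along lines parallel to $(1,\dots,1)$, it extends to a positive solution of the same equations on all of $\Re^d$. In particular,

$$\Delta H=\{\mathsf e_1(\partial)^2-2\mathsf e_2(\partial)\}H=-2\kappa_2H .$$

We use the following classical result. If $H>0$ and $\Delta H=\eta H$ on $\Re^d$, then $\eta\ge0$ and

$$H(t)=\int e^{\lambda't}\,m(d\lambda)$$

for a finite positive measure $m$ on the sphere of radius $\sqrt\eta$. For $\eta>0$ see Caffarelli and Littman (1982). For $\eta=0$ this is Liouville's theorem. For $\eta<0$ the spherical means of $H$ would be given by a Bessel function that changes sign.

It follows that each signed measure $\{\mathsf e_k(\lambda)-\kappa_k\}\,m(d\lambda)$ has zero Laplace transform, and so is zero. Thus $m$ is carried by the vectors whose coordinates are the roots of one fixed polynomial, in some order. This gives (3), with $\sum_k\lambda_k=0$.

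Under this normalization, the coefficients of $u^{(d)}$, $u^{(d-1)}$ and $u^{(d-2)}$ in (A.7) are in the ratio

$$1\ :\ d\,\frac{\Psi'}{\Psi}\ :\ \binom d2\frac{\Psi''}{\Psi}+\mathsf e_2(\lambda).\tag{A.8}$$

(a) Take $\xi_j=\theta_j\log x_j$, so that $z=\phi$ up to a constant. By (A.7) and (A.8), $L$ has constant coefficients exactly when $\Psi$ is an exponential function. Such a $\Psi$ can be absorbed into the $\lambda_k$ and the weights. The resulting $\lambda_k$ are positive because $F$ vanishes on the lower faces of the box.

(b) If $\rho<0$, then $\xi_j=\theta_jx_j^{-\rho}$ is bounded below, which we have excluded. If $\rho>0$, take $\xi_j=-\theta_jx_j^{-\rho}$, so that $\phi=-(\nu/\rho)\log|z|$. Cardinal neutrality means that $L$ is a polynomial in $z\,d/dz$. The last two terms of (A.8) are then constant multiples of $z^{-1}$ and $z^{-2}$.

The first of these facts makes $\Psi$ a multiple of a power of $|z|$. The second then forces $\mathsf e_2(\lambda)=0$. Hence $\sum_k\lambda_k^2=0$, and $F$ is a multiple of a power of $g$. The power is positive because $F$ is increasing.

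Conversely, for such an $F$, the function $Fg^s$ is a multiple of a power of $|z|$. Differentiating it $d$ times shows that $P(x,s)$ is free of $x$. □

**Proof of Theorem 5.** (a) If $g$ and $F$ have the stated form, Lemma 4 gives (A.2) with $z=A/C$ and $Lu=(\Psi u)''/\Psi''$.

Conversely, assume (A.2) with $z=\phi$. We first find a positive solution of $Lu=0$. Let $k(\cdot,\tau)$ be the solution that vanishes at $\tau$ and whose derivative there is the reciprocal of the leading coefficient of $L$. The function $u$ in (A.4) is

$$u(z)=\int_{\tau<z}k(z,\tau)w(\tau)\,d\tau .$$

It is nonnegative whenever $w$ is, so $k(z,\tau)\ge0$ for $z>\tau$. Rescale $k(\cdot,\tau)$ so that its value and derivative at a fixed point form a unit vector, and let $\tau\downarrow\inf I$. A subsequence converges to a nonzero solution $u_2\ge0$ on $I$. Any zero of $u_2$ would be a double zero, so $u_2>0$.

Choose a second solution $u_1$ with $(u_1/u_2)'>0$, which is possible because the Wronskian never vanishes. Put $A=Fu_1(\phi)$ and $C=Fu_2(\phi)$. By (A.2), $DA=DC=0$ on the box, so $A$ and $C$ are additive. Moreover $A/C=(u_1/u_2)(\phi)$. Hence both $g$ and $F/C=1/u_2(\phi)$ are smooth functions of $A/C$, the first with positive derivative.

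(b) Under cardinal neutrality, $I$ is unbounded below by Theorem 2(b), and $L=P(d/dz)$ has a positive solution on $I$. So the roots of $P$ are real. They are negative because $P(s)>0$ for $s\ge0$. Call them $-\lambda\ge-\mu$. The solutions $e^{-\lambda z}$ and $e^{-\mu z}$, or $e^{-\lambda z}$ and $ze^{-\lambda z}$ if $\lambda=\mu$, give the stated additive functions.

Conversely, by (2) and its derivative in $s$, the stated additivity fixes both roots of the quadratic $P(x,\cdot)$. Since $P(x,0)=1$, the polynomial does not depend on $x$. □

**Proof of Theorem 6.** (a) For a Cobb–Douglas technology, take independent uniform inputs and apply Theorem 3. For (4), let $A$ and $C$ be the numerator and denominator, and let $\zeta=A/C$. Then $\partial_j\zeta>0$. For $\lambda>d-1$, put $F=cC^{d-1}\zeta^\lambda$. By Lemma 4,

$$D(F\zeta^s)=F\zeta^{s-d}\prod_j\partial_j\zeta\ \prod_{k=0}^{d-1}(\lambda+s-k).$$

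Taking $s=0$ gives $DF>0$. Also $F=cA^\lambda C^{d-1-\lambda}$ vanishes on the lower faces, since $A$ is bounded and $C\to\infty$ there. If $c$ is chosen so that $F(\bar x)=1$, then $F$ is a distribution function satisfying A1. The display shows that (II)(d) holds.

(b) Taking a power of $g$ preserves (II)(c), so let $\nu=1$. Take $\lambda\le\mu$ from Theorem 5(b), with $\mu=\lambda$ in its second case. Put $\zeta=g^{\mu-\lambda}$ if $\lambda<\mu$, and $\zeta=\log g$ if $\lambda=\mu$. Let $\mathcal V$ be the space of additive functions $C$ such that $\zeta C$ is additive. It contains the positive function $C_0=Fg^{-\mu}$.

*Step 1: $\dim\mathcal V\le2$.* Every $C\in\mathcal V$ satisfies

$$C\,\partial_1\partial_2\zeta+\partial_1\zeta\,\partial_2C+\partial_2\zeta\,\partial_1C=0 .$$

Suppose $C$ and $\partial_2C$ vanish at a point. Then so does $\partial_1C$. On each of the two coordinate lines through that point, $C$ then solves a homogeneous first-order linear equation with zero initial value. So $C$ vanishes on both lines, and by additivity everywhere.

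*Step 2: $\mathcal V$ contains a nonnegative, nonzero homogeneous function.* By homogeneity of $g$, the maps $C\mapsto C(e^{-t}\cdot)$, $t\ge0$, form a semigroup on $\mathcal V$. Its generator is $-\mathcal E$, where $\mathcal E=x_1\partial_1+x_2\partial_2$. The eigenvalues are real, since otherwise $C_0(e^{-t}x)$ could not remain positive for all $t$. The leading term of $C_0(e^{-t}\cdot)$ as $t\to\infty$ is therefore $t^ke^{-qt}C$, where $C\in\mathcal V$ is nonzero, $C\ge0$ and $\mathcal EC=qC$.

Separating variables shows that an additive function homogeneous of degree $q$ is $c_1x_1^q+c_2x_2^q$ if $q\ne0$, and is affine in $\log(x_1/x_2)$ if $q=0$. The ratio $x_1/x_2$ takes every positive value on $\mathcal X$. So a nonnegative such function can always be written as $c_1x_1^q+c_2x_2^q$ with $c_j\ge0$.

*Step 3: the case $\lambda<\mu$.* The function $\zeta C$ is additive, nonnegative and homogeneous of degree $p=q+\mu-\lambda>q$. Hence

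$$\zeta=\frac{a_1x_1^p+a_2x_2^p}{c_1x_1^q+c_2x_2^q},\qquad a_j,c_j\ge0 .$$

By Theorem 2, $\zeta\to0$ as either input tends to zero. If $q\ge0$, this forces $a_1=a_2=0$, which is impossible. So $q=-r<0$.

If $c_1=0$, letting $x_1\to0$ forces $a_2=0$ and $p>0$, so $g$ is Cobb–Douglas. The case $c_2=0$ is symmetric.

Now let $c_1,c_2>0$, and suppose that $p<0$ and, say, $a_1>0$. With $\eta=x_1/x_2$,

$$x_1\partial_1\log\zeta=\frac{p\,a_1\eta^p}{a_1\eta^p+a_2}+\frac{r\,c_1\eta^{-r}}{c_1\eta^{-r}+c_2}.$$

Because $-r<p<0$, this is negative for large $\eta$, contrary to A2. So $p\ge0$, and $g$ has the form (4).

*Step 4: the case $\lambda=\mu$.* If $q=0$, then $C$ is constant and $\log g$ is additive. Since $\mathcal E\log g=1$, $g$ is Cobb–Douglas.

If $q\ne0$, the additive function $A=C\log g$ satisfies $(\mathcal E-q)A=C$. Hence $A=\sum_j(c_j\log x_j+a_j)x_j^q$ with real $a_j$. With $t=\log(x_1/x_2)$,

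$$\log g=\log x_2+\omega(t),\qquad\omega(t)=\frac{(c_1t+a_1)e^{qt}+a_2}{c_1e^{qt}+c_2}.$$

Assumption A2 requires $0<\omega'(t)<1$ for all real $t$. If $c_1,c_2>0$, then $\omega'(t)\sim(c_1/c_2)\,qt\,e^{qt}<0$ as $qt\to-\infty$. If $c_1=0$, then $\omega'(t)=(qa_1/c_2)e^{qt}$, which is either nonpositive or unbounded. The case $c_2=0$ is symmetric. So $q\ne0$ is impossible. □
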